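\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\ensuremath{\mathrm{PP}}}
\newcommand{\NPPP}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EC}[1]{\textnormal{\textsc{E-Count}}\ensuremath{({#1})}}
\newcommand{\Ctrl}[1]{\textnormal{\textsc{Control-by-Deleting-Players-to-#1-PBI}}}
\newcommand{\problembox}[3]{%
\begin{center}\small
\begin{tabularx}{0.92\textwidth}{@{}lX@{}}
\toprule
\multicolumn{2}{c}{#1}\\
\midrule
\textbf{Given:} & #2\\[1mm]
\textbf{Question:} & #3\\
\bottomrule
\end{tabularx}
\end{center}}
\title{A Short Proof That Control by Deleting Players from Weighted Voting Games
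Is \NPPP-Complete for the Probabilistic Penrose--Banzhaf Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted voting game, a coalition wins when its total weight reaches a
quota. If some players are deleted while the quota stays fixed, the power of a
remaining player may fall, rise, or stay the same. For the probabilistic
Penrose--Banzhaf index, Kaczmarek and Rothe proved it \NPPP-complete to decide
whether deleting at least one and at most a given number of players can
decrease, nonincrease, or maintain a given player's power. We prove all three
results by one short reduction. It uses two groups of players besides the
distinguished one, and its analysis has two cases. Passing to complementary
coalitions gives \NPPP-completeness also for increasing and for nondecreasing
this index, two goals that they left open.
\end{abstract}

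\section{Introduction}

Weighted voting games (WVGs) describe bodies whose members cast unequal numbers
of votes, such as councils of states or meetings of shareholders (see the book by
Chalkiadakis \emph{et al.}~\cite{CEW}). A member's weight can be a poor guide to
its influence, so influence is measured by power indices instead. This paper is
about the \emph{probabilistic Penrose--Banzhaf index} of Dubey and
Shapley~\cite{DS}, which goes back to Penrose~\cite{Pen} and Banzhaf~\cite{Ban}.
Its evaluation is $\#\mathrm{P}$-complete, as shown by Prasad and
Kelly~\cite{PK}, and its comparison across two games is \PP-complete, as shown by
Faliszewski and Hemaspaandra~\cite{FH}.

Whoever can alter a game may try to shift the power within it. Zuckerman
\emph{et al.}~\cite{ZFBE} examined changes of the quota, while Aziz
\emph{et al.}~\cite{ABEP} and Rey and Rothe~\cite{RR14} examined players who merge
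or split. The study of control by adding or deleting players began with Rey and
Rothe~\cite{RR16}, who placed these problems in \NPPP. For deleting players so as
to decrease, nonincrease, or maintain the probabilistic Penrose--Banzhaf index,
they obtained $\mathrm{coNP}$-hardness, which Kaczmarek and Rothe~\cite{KRquota}
strengthened to $\Theta_2^p$-hardness for the first goal. Kaczmarek and Rothe then
proved \NPPP-completeness, first for adding players~\cite{KRadd} and later for
these three deletion problems~\cite{KRdel}.

The difficulty with deletion is that every player a reduction introduces for
bookkeeping may be deleted as well. The proof in~\cite{KRdel}, the only earlier
one we know of, handles this by estimating the effects of the possible deletions
against each other. For the goal of decreasing the index, it has nineteen groups
of players and six types of coalitions. A subgame is used for nonincreasing the
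index, and a further construction with its own estimates for maintaining it.

We give one construction for all three goals, with a group $A$ that encodes truth
assignments and a group $B$ of bookkeeping players. It rests on two ideas. First,
we prescribe how deletions from $A$ are to change the index, and solve for the
required numbers of coalitions by M\"obius inversion. Adding a large constant
makes these numbers positive and roughly equal. Second, every player in $B$ comes
in many interchangeable copies. Deleting such players destroys at most a quarter
of the relevant coalitions and at least halves the denominator of the index. A
single inequality then disposes of all unintended deletions.

The ingredients have precedents. From~\cite{KRdel} we keep the plan of letting
the surviving players spell out an assignment, and of using the shrinking
denominator to make unintended deletions raise the index. M\"obius inversion is
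classical~\cite{Rota}, and turning a signed count into an ordinary one by an
offset is familiar from the theory of gap-definable classes~\cite{FFK}. We pass
from circuits to games using gate variables as in Tseitin~\cite{Tse}, a digit
encoding as in Karp~\cite{Karp}, and a player of weight one as in Prasad and
Kelly~\cite{PK}. Copying an object to protect it against deletion is folklore.
The only hardness result we assume is that of \textsc{E-MajSAT}~\cite{LGM}.

Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:main} contains the
proof and its extension to the goals of increasing and nondecreasing the index,
which were posed as open in~\cite{KRdel}. Section~\ref{sec:concl} lists questions
that we do not settle.

\section{Preliminaries}\label{sec:prelim}

All numbers in problem instances are written in binary. We let $[P]$ be $1$ if
the statement $P$ holds and $0$ otherwise.

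\begin{definition}
A \emph{weighted voting game} $\G$ consists of a finite set $N$ of players, a
nonnegative integer weight $w_i$ for each $i\in N$, and a positive integer
quota~$q$. The weight of a \emph{coalition} $S\subseteq N$ is
$w_S=\sum_{i\in S}w_i$. Player $p$ is \emph{pivotal} for
$S\subseteq N\setminus\{p\}$ if $w_S<q\le w_S+w_p$. For $M\subseteq N$, the game
$\G_{\setminus M}$ has the players $N\setminus M$, with weights and quota as
in~$\G$.
\end{definition}

\begin{definition}
The \emph{probabilistic Penrose--Banzhaf index} (PBI) of $p$ in $\G$ is
\[
\beta(\G,p)=
\frac{|\{S\subseteq N\setminus\{p\} : p\text{ is pivotal for }S\}|}{2^{|N|-1}}.
\]
\end{definition}

The control problems below are due to Rey and Rothe~\cite{RR16}. We use the
conventions of~\cite{KRdel}.

\problembox{\Ctrl{Decrease}}
{A WVG $\G$ with players $N$, a player $p\in N$, and an integer $k$ with
$1\le k<|N|$.}
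{Is there a set $M\subseteq N\setminus\{p\}$ with $1\le|M|\le k$ and
$\beta(\G_{\setminus M},p)<\beta(\G,p)$?}

\noindent
The goals \textsc{Nonincrease}, \textsc{Maintain}, \textsc{Increase}, and
\textsc{Nondecrease} compare the two indices by $\le$, $=$, $>$, and $\ge$,
respectively, in place of~$<$.

\begin{example}
Let $\G$ have weights $1,1,2,2,2$ and quota~$4$, and let $p$ be the first player.
Then $p$ is pivotal for the three coalitions that consist of the second player and
one player of weight~$2$, so $\beta(\G,p)=3/16$. The second player belongs to all
three, and deleting it lowers the index to~$0$. A player of weight $2$ belongs to
only one of them, and deleting it raises the index to~$2/8$.
\end{example}

We reduce from the following problem, where ${\bowtie}\in\{<,\le,=,>,\ge\}$. For a
boolean formula $\phi(x,y)$ over variables $x=(x_1,\dots,x_n)$ and
$y=(y_1,\dots,y_r)$, put $c(x)=\sum_{y\in\{0,1\}^r}\phi(x,y)$. We also read $y$ as
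an integer in $\{0,\dots,2^r-1\}$.

\problembox{\EC{\bowtie}}
{A boolean formula $\phi(x,y)$ and an integer $\ell$ with $0\le\ell\le2^r$.}
{Is there an $x\in\{0,1\}^n$ with $c(x)\bowtie\ell$?}

\noindent
The problem \textsc{E-MajSAT} asks whether $c(x)>2^{r-1}$ for some~$x$; it is
\NPPP-complete by a theorem of Littman \emph{et al.}~\cite{LGM}. Here and below,
hardness refers to polynomial-time many-one reductions. The next lemma collects
routine variants of this theorem (for $\le$ and $=$, see also \cite{CSW}
and~\cite[Lemma~1]{KRadd}).

\begin{lemma}\label{lem:source}
\EC{\bowtie} is \NPPP-hard for each ${\bowtie}\in\{<,\le,=,>,\ge\}$.
\end{lemma}

\begin{proof}
\textsc{E-MajSAT} is the case $\ell=\lfloor2^{r-1}\rfloor$ of \EC{>} and the case
$\ell=\lfloor2^{r-1}\rfloor+1$ of \EC{\ge}. Replacing $(\phi,\ell)$ by
$(\neg\phi,2^r-\ell)$ gives hardness for $<$ and~$\le$. To reduce \EC{\le} to
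\EC{=}, append an $(r+1)$-bit number $s$ to $x$ and a bit $b$ to~$y$. The formula
$(b\wedge\phi(x,y))\vee(\neg b\wedge(y<s))$ is satisfied by $c(x)+\min(s,2^r)$
pairs $(y,b)$, and this equals $\ell$ for some $s$ exactly if $c(x)\le\ell$.
\end{proof}

\section{Complexity of Control by Deleting Players}\label{sec:main}

We first prove the result of Kaczmarek and Rothe~\cite[Theorems 1 and~2]{KRdel},
and then adapt the construction to the two remaining goals.

\begin{theorem}\label{thm:main}
\Ctrl{Decrease}, \Ctrl{Nonincrease}, and \Ctrl{Maintain} are \NPPP-complete.
\end{theorem}

\begin{proof}
For membership in \NPPP\ (noted in~\cite{RR16}), guess $M$ and compare the two
indices. Their numerators are values of a $\#\mathrm{P}$ function, so they can be
found by binary search with a \PP\ oracle.

For hardness, fix ${\bowtie}\in\{<,\le,=\}$ and an instance $(\phi,\ell)$ of
\EC{\bowtie}. Let $k=n+1$ and $A=\{1,\dots,k\}$. Identify each $K\subseteq A$ with
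the assignment $x_i=[i\in K]$, where $x_k$ is a new variable that $\phi$ ignores.
Define
\[
d(K)=c(K)-\ell\quad\text{for }K\subsetneq A,\qquad d(A)=0.
\]
Every assignment to $x_1,\dots,x_n$ is represented by a set that omits~$k$. Hence
\begin{equation}\label{eq:source}
(\phi,\ell)\text{ is a yes-instance}
\iff d(K)\bowtie0\text{ for some }K\subsetneq A.
\end{equation}
We will build a game in which deleting $A\setminus K$ changes the index by a
positive multiple of~$d(K)$.

\medskip\noindent\textbf{The circuit.}
For $X,Y,Z\subseteq A$ and $y\in\{0,1\}^r$, let
\[
\sigma(X,Y,Z,y)=[Z\subseteq Y\subseteq X\text{ and }Y\ne A]\cdot
(-1)^{|X\setminus Y|}\cdot\bigl(\phi(Y,y)-[y<\ell]\bigr)\in\{-1,0,1\}.
\]
Construct, in polynomial time, a circuit $\Gamma$ of binary NAND gates whose inputs
are the bits of $X$ and of $u=(Y,Z,y,t)$, where $t\in\{0,\dots,7\}$, and which
accepts exactly if $t<4+\sigma(X,Y,Z,y)$. Let $f(X)$ be the number of $u$ such that
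$\Gamma$ accepts $(X,u)$.

Each of the $L=2^{2k+r}$ triples $(Y,Z,y)$ contributes $4+\sigma(X,Y,Z,y)$ to
$f(X)$, so
\begin{equation}\label{eq:flat}
3L\le f(X)\le5L.
\end{equation}
Since $Y$ has $2^{|Y|}$ subsets $Z$, and exactly $\ell$ values of $y$ satisfy
$y<\ell$, these contributions add up to
\[
f(X)=4L+\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\,2^{|Y|}\,d(Y).
\]
For $Y\subseteq K\subseteq A$, the binomial theorem gives
$\sum_{X:\,Y\subseteq X\subseteq K}(-1)^{|X\setminus Y|}=[Y=K]$. Therefore,
\begin{equation}\label{eq:average}
\frac1{2^{|K|}}\sum_{X\subseteq K}f(X)=4L+d(K)\qquad\text{for all }K\subseteq A.
\end{equation}

\medskip\noindent\textbf{The game.}
Take a $0/1$ variable for each input and each gate of $\Gamma$. For each gate $g$,
with inputs $a$ and $b$, take a further $0/1$ variable $s_g$ and impose the equation
\[
a+b+2g+s_g=3.
\]
It holds exactly if $g=\neg(a\wedge b)$ and $s_g=[a=b]$, as one sees by trying
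$a+b=0,1,2$. Also impose $g=1$ for the output gate. For each value $X$ of
$(x_1,\dots,x_k)$, these \emph{circuit equations} have exactly $f(X)$ solutions.
Let $z_1,\dots,z_m$ be all the variables other than $x_1,\dots,x_k$.

For each $j\in\{1,\dots,m\}$, create two sets $B_j^0$ and $B_j^1$ of $4k$ new
players each, and let $B$ be the union of all these sets. Call a coalition
$S\subseteq A\cup B$ \emph{valid} if $|S\cap(B_j^0\cup B_j^1)|=1$ for all $j$ and
the values $x_i=[i\in S]$ and $z_j=|S\cap B_j^1|$ satisfy the circuit equations.

Validity is thus a list of conditions $\sum_{i\in S}\alpha_{e,i}=\gamma_e$, numbered
$e=0,1,2,\dots$, with nonnegative integers $\alpha_{e,i}$ and~$\gamma_e$. Let $D$ be
the least integer that exceeds $\gamma_e$ and $\sum_{i\in A\cup B}\alpha_{e,i}$ for
every~$e$, and put
\[
w_i=\sum_e\alpha_{e,i}D^e\quad\text{for }i\in A\cup B,\qquad
\tau=\sum_e\gamma_eD^e.
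\]
No carries occur when these weights are added in base $D$, so $S$ is valid exactly
if $w_S=\tau$. The game $\G$ consists of the players in $A\cup B$ with these
weights, a distinguished player $p$ of weight~$1$, and the quota $\tau+1$. Hence
\emph{$p$ is pivotal exactly for the valid coalitions}. Our control instance is
$(\G,p,k)$. It is computed from $\Gamma$ in polynomial time; no value of $f$ or $d$
is needed for this.

\medskip\noindent\textbf{The effect of deleting players.}
Let $\F_X$ be the family of valid coalitions $S$ with $S\cap A=X$. A member of
$\F_X$ is specified by one of the $f(X)$ solutions $(z_1,\dots,z_m)$ and a free
choice of one player from each of $B_1^{z_1},\dots,B_m^{z_m}$. For a fixed solution
and a fixed $J\subseteq B$, the fraction of choices that use all of $J$ is $0$ or
$(4k)^{-|J|}$. With $R=(4k)^m$, we thus have
\begin{equation}\label{eq:copies}
|\F_X|=Rf(X)\qquad\text{and}\qquad
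|\{S\in\F_X:J\subseteq S\}|\le(4k)^{-|J|}\,|\F_X|.
\end{equation}

Let $M\subseteq A\cup B$ with $|M|\le k$, and put $K=A\setminus M$ and $J=M\cap B$.
Besides $p$, the game $\G_{\setminus M}$ has $|K|+|B|-|J|$ players, so
\begin{equation}\label{eq:index}
\beta(\G_{\setminus M},p)=\frac{2^{|J|}}{2^{|B|}}\cdot\frac1{2^{|K|}}
\sum_{X\subseteq K}|\{S\in\F_X:S\cap J=\emptyset\}|.
\end{equation}
Write $\lambda=R/2^{|B|}$.

\begin{description}
\item[Case 1: $J=\emptyset$.]
By \eqref{eq:average} and \eqref{eq:copies}, the index \eqref{eq:index} equals
$\lambda(4L+d(K))$. Taking $M=\emptyset$ shows that $\beta(\G,p)=4\lambda L$, and so
\[
\beta(\G_{\setminus M},p)-\beta(\G,p)=\lambda\,d(K).
\]

\item[Case 2: $J\ne\emptyset$.]
By \eqref{eq:copies}, each of the at most $k$ players in $J$ belongs to at most a
$1/(4k)$ fraction of the members of $\F_X$. So at least three quarters of them
avoid~$J$, and \eqref{eq:flat} and \eqref{eq:index} give
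\[
\beta(\G_{\setminus M},p)\ge2\cdot\tfrac34\cdot3\lambda L>4\lambda L=\beta(\G,p).
\]
\end{description}

We conclude that $(\phi,\ell)$ is a yes-instance if and only if $(\G,p,k)$ is one.

\smallskip\noindent\textit{Only if:}
Take $K\subsetneq A$ as in \eqref{eq:source} and delete $M=A\setminus K$. Then
$1\le|M|\le k$, and Case~1 gives $\beta(\G_{\setminus M},p)\bowtie\beta(\G,p)$.

\smallskip\noindent\textit{If:}
Let $1\le|M|\le k$ and $\beta(\G_{\setminus M},p)\bowtie\beta(\G,p)$. The index has
not increased, which excludes Case~2. So $K=A\setminus M$ is a proper subset of $A$,
Case~1 gives $d(K)\bowtie0$, and \eqref{eq:source} applies.

\smallskip
Hardness now follows from Lemma~\ref{lem:source}.
\end{proof}

For the other two goals, deletions from $B$ should lower the index. Each player
in $B$ belongs to few valid coalitions and hence to most of their complements, so
we make $p$ pivotal for the complements.

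\begin{theorem}\label{thm:increase}
\Ctrl{Increase} and \Ctrl{Nondecrease} are \NPPP-complete.
\end{theorem}

\begin{proof}
Membership is shown as before. Fix ${\bowtie}\in\{>,\ge\}$ and an instance
$(\phi,\ell)$ of \EC{\bowtie}. Define $k$, $A$, $d$, $\Gamma$, $f$, and $L$ as
above; then \eqref{eq:source}--\eqref{eq:average} still hold. Construct the players,
their weights, and $\tau$ from the circuit $(X,u)\mapsto\Gamma(A\setminus X,u)$, and
let $B$, $\F_X$, $R$, and $\lambda$ refer to this construction. Thus
\eqref{eq:copies} holds with $f(A\setminus X)$ in place of $f(X)$. Give $\G$ the
quota $w_{A\cup B}-\tau+1$, which is positive because valid coalitions exist. Now
$p$ is pivotal for $S$ exactly if $(A\cup B)\setminus S$ is valid.

Let $M$, $K$, and $J$ be as before. Among the coalitions for which $p$ is pivotal,
those with $S\cap A=X$ and $S\cap J=\emptyset$ are the complements of the members of
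$\F_{A\setminus X}$ that contain~$J$. Hence
\[
\beta(\G_{\setminus M},p)=\frac{2^{|J|}}{2^{|B|}}\cdot\frac1{2^{|K|}}
\sum_{X\subseteq K}|\{T\in\F_{A\setminus X}:J\subseteq T\}|.
\]
If $J=\emptyset$, the summand is $Rf(X)$, so the conclusions of Case~1 are
unchanged. If $J\ne\emptyset$, then \eqref{eq:flat} and \eqref{eq:copies} give
\[
\beta(\G_{\setminus M},p)\le\Bigl(\frac2{4k}\Bigr)^{|J|}\cdot5\lambda L
<4\lambda L=\beta(\G,p).
\]
So the successful deletions for $(\G,p,k)$ are exactly the sets $A\setminus K$ with
$K\subsetneq A$ and $d(K)\bowtie0$. Hardness follows from \eqref{eq:source} and
Lemma~\ref{lem:source}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the probabilistic Penrose--Banzhaf index and a quota that deletions leave
unchanged, control by deleting players is \NPPP-complete for all five goals. One
construction covers the three goals treated by Kaczmarek and Rothe~\cite{KRdel},
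and its complemented version covers the other two.

Our argument uses that all coalitions count equally towards the index and that
each deletion halves its denominator. It therefore does not settle the
corresponding questions from~\cite{KRdel} for the Shapley--Shubik index, where a
coalition's contribution depends on its size, or for the normalized
Penrose--Banzhaf index, whose denominator depends on the power of all players. Nor
does it cover the model of~\cite{KRquota}, in which the quota is adjusted after a
deletion. It would be interesting to know whether the effect of deletions can be
prescribed by an inversion formula in these settings too.

\end{document}
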